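\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\FD}{F_{\calD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}

\title{Private Non-Convex Optimization with Unlimited Computation:\\ Matching Lower Bounds for Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small a differentially private algorithm can make the gradient of a smooth non-convex empirical risk when running time is free. With $n$ examples, dimension $d$, initial gap $B$ and a global minimizer within distance $D$, private SpiderBoost and two uses of the exponential mechanism achieve, up to logarithms,
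\[
\min\Big\{B^{1/3}\Big(\frac{\sqrt d}{n\eps}\Big)^{2/3},\ \frac{D^{1/3}d^{2/3}}{n\eps},\ \frac{d}{n\eps}\Big\}.
\]
The lower bound inherited from convex losses is only $\sqrt d/(n\eps)$. We prove that all three terms are optimal, up to a factor $d^{o(1)}$, for every algorithm that uses the data only through the empirical risk, as these three algorithms do. The algorithm may read the entire function and keep its computation secret. The same lower bound holds for every algorithm that is private under $\ell_1$ adjacency. It also holds for every differentially private algorithm once $n\eps$ is large enough in terms of $d$. The proof builds losses indexed by the vertices of a tree, which change very little across an edge although their stationary points reveal a location on the tree.
\end{abstract}

\section{Introduction}
An algorithm is $(\eps,\delta)$-differentially private (DP) \cite{DMNS06} if replacing one example raises the probability of any set of outputs from $p$ to at most $e^\eps p+\delta$. We identify an example with its loss. A dataset is thus a tuple $\calD=(f_1,\dots,f_n)$ of functions on $\R^d$, each satisfying
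\[
\|f\|_*:=\max\{\Lip(f),\Lip(\nabla f)\}\le 1 .
\]
Other Lipschitz and smoothness constants reduce to this case by rescaling. The empirical risk is $\FD=\frac1n\sum_i f_i$. The goal is to find an $\alpha$-stationary point, meaning a point $x$ with $\|\nabla\FD(x)\|\le\alpha$.

Privacy is required on all datasets. Accuracy is required on \emph{$(B,D)$-instances}, for which $\FD(0)-\inf\FD\le B$ and some global minimizer has norm at most $D$. Taking $D=\infty$ drops the second condition.

Three upper bounds are known. Private variance reduction gives $B^{1/3}(\sqrt d/(n\eps))^{2/3}$ \cite{ABG+23,TC22}, and Ganesh, Liu, Oh and Thakurta \cite{GLOT23} extended this rate to second-order stationary points. Lowy, Ullman and Wright \cite{LUW24} start the same method from the output of the exponential mechanism and get $D^{1/3}d^{2/3}/(n\eps)$. Running the exponential mechanism directly on the gradient norm gives $d/(n\eps)$; see for example \cite{LL25}.

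The lower bound of \cite{ABG+23} is $\sqrt d/(n\eps)$, and it already holds for convex losses. Closing the gap is posed as a problem in \cite{ABG+23,GLOT23,LUW24}. Two of the three algorithms take exponential time, so a lower bound that limits oracle calls cannot determine whether they can be improved.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c||c|c|c|}
\hline
Best algorithm & SpiderBoost & Warm start & Exponential mechanism\\ \hline
Upper bound & $B^{1/3}\big(\frac{\sqrt d}{n\eps}\big)^{2/3}$ & $\frac{D^{1/3}d^{2/3}}{n\eps}$ & $\frac d{n\eps}$\\
Lower bound of \cite{ABG+23} & $\frac{\sqrt d}{n\eps}$ & $\frac{\sqrt d}{n\eps}$ & $\frac{\sqrt d}{n\eps}$\\
Theorem~\ref{thm:main} & $B^{1/3}\big(\frac{\sqrt d}{n\eps}\big)^{2/3}$ & $\frac{D^{1/3}d^{2/3}}{n\eps}$ & $\frac d{n\eps}$\\ \hline
\end{tabular}
\caption{Each column is the regime in which its upper bound is the smallest of the three. The last row applies to the algorithms listed in Theorem~\ref{thm:main}. Logarithms and factors $d^{o(1)}$ are omitted.}
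\label{tab:rates}
\end{table}

\subsection{Main results}
\begin{definition}
An algorithm is \emph{risk-based} if its output distribution depends on $\calD$ only through the function $\FD$. It is \emph{$(\eps,\delta)$-DP under $\ell_1$ adjacency} if the privacy inequality holds whenever $\sum_i\|f_i-f_i'\|_*\le2$.
\end{definition}

Risk-based algorithms include full-batch methods of any order, with or without hidden iterates. They also include Langevin sampling and the exponential mechanism with any score computed from $\FD$. The second notion lets the algorithm inspect individual losses. It asks that privacy survive when one example's worth of change is spread over several examples. Write
\[
\alpha^\star:=\min\Big\{B^{1/3}\Big(\frac{\sqrt d}{n\eps}\Big)^{2/3},\ \frac{D^{1/3}d^{2/3}}{n\eps},\ \frac{d}{n\eps}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C,d_0$ and a function $n_0$ with the following property. Let $d\ge d_0$, $0<\eps\le1$, $0\le\delta\le\eps/100$, $\sqrt d/(n\eps)\le B\le1$ and $1\le D\le\infty$. Let $\calA$ be an $(\eps,\delta)$-DP algorithm, with no limit on its computation or its access to the losses. Suppose that at least one of the following holds:
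\begin{enumerate}
\item[(a)] $\calA$ is risk-based;
\item[(b)] $\calA$ is $(\eps,\delta)$-DP under $\ell_1$ adjacency;
\item[(c)] $n\eps\ge n_0(d)$.
\end{enumerate}
Then there is a $(B,D)$-instance $\calD$ on which, with probability greater than $1/3$,
\[
\|\nabla\FD(\calA(\calD))\|\ \ge\ \alpha^\star\, e^{-C\sqrt{\log d}} .
\]
\end{theorem}

\paragraph{The optimal rate.} The three known algorithms can be run so that they satisfy both (a) and (b) (Proposition~\ref{prop:upper}). Hence $\alpha^\star$ is the minimax rate for both classes, up to logarithms and $d^{o(1)}$; see Table~\ref{tab:rates}. Take $B=1$. If $D=\infty$, unlimited computation does not improve on SpiderBoost when $d\ge\sqrt{n\eps}$. If $D=1$, SpiderBoost is optimal when $d\ge n\eps$, and the warm start of \cite{LUW24} is optimal when $d\le n\eps$.

\paragraph{Unrestricted algorithms.} Case (c) assumes nothing about the algorithm beyond privacy. Since $n_0$ does not depend on $B$ or $D$, all three regimes occur in this case; the first occurs for small $B$. The limitation is that $n_0(d)$ is enormous. For algorithms that satisfy neither (a) nor (b), at sample sizes polynomial in $d$, we do not settle the problem.

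\paragraph{Population risk and second-order points.} In cases (a) and (b) the hard dataset consists of $n$ copies of one loss, so the bound also holds for the population gradient. It applies to second-order stationary points too, if the Hessian Lipschitz constant may be polynomial in $n$ and $d$. To see this, convolve the hard losses with $\mathcal N(0,\sigma^2I/d)$, where $\sigma$ is half the lower bound. Convolution is linear, does not increase $\|\cdot\|_*$, and moves gradients by at most $\sigma$. It makes the Hessians $(\sqrt d/\sigma)$-Lipschitz.

\subsection{Our techniques}
Rescale so that the target gradient norm is $1$ and the initial gap is $T$. Gradient descent then performs $T$ mean estimations in $\R^d$, and composition charges $\sqrt{dT}$ for them. Its output, however, has room for only one estimate. To force the same charge on the output, we must shorten each estimate without making it cheaper to release.

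\paragraph{Short records that are hard to release.} Locating a vertex of a regular tree to within any finite set cannot be done privately, because most edges at the vertices of a finite set leave the set. A ball of radius $O(j)$ in the tree embeds in dimension $O(j)$, with edges of length about $1/\sqrt j$. The obvious potential pulling toward the image of a vertex $u$ changes by $1/\sqrt j$ when $u$ crosses an edge.

Our main technical step is a potential, called a \emph{well}, that changes by only $1/j$. It acts only near its center, so something else must bring the point there. In effect, a record of dimension $j$ can carry the privacy cost of a mean estimation in dimension $j^2$.

\paragraph{Merging records.} We solve $K$ independent instances in turn, using one shared workspace. Wells hold the finished records in place, which prevents spurious stationary points. The $K$ hidden vertices are driven by slow random walks indexed by a new tree. The $K$ records together then form an embedding of the new tree, and more wells copy the new location into a single record.

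Each such level multiplies the gap by $O(K)$ and divides the sensitivity by $\Omega(\sqrt K)$. This is the trade-off given by composition. It continues until the sensitivity of the wells themselves takes over, which is where the other two terms of $\alpha^\star$ arise.

\subsection{Further related work}
Arora et al.\ \cite{ABG+23} gave an informal argument that the exponent $2/3$ is a barrier for methods that privatize each gradient query. Menart and Nikolov \cite{MN25} study the gradient complexity of optimization with private oracles. Theorem~\ref{thm:main} restricts neither the number of queries nor their privacy. Population rates are studied in \cite{ABG+23,GLOT23,LT25}. Many lower bounds for approximate DP use fingerprinting codes \cite{BUV14}, which we do not need. Adjacency in $\ell_1$ is standard for linear queries \cite{HT10} and for graphs with private weights \cite{Sea16}.

Several ingredients come from other areas. The obstruction on trees is the one that makes graphs of large girth fail Property A \cite{Wil11}. The fact that it can coexist with a Hilbert space embedding \cite{AGS12} motivated our construction. Our embedding is the broadcast process \cite{EKPS00}, and our walks use the environment seen from the walker \cite{AL07}. The function $W$ in Appendix~\ref{app:well} is a regularization in the style of Lasry and Lions \cite{LL86}. Chains of smooth gates appear in \cite{CDHS20}.

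\section{Preliminary}
Norms are Euclidean, and $\|f\|_{C^{1,1}}=\max\{\sup|f|,\|f\|_*\}$. Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.

Let $\TT$ be the $8$-regular tree, and let $|ab|$ be the distance between vertices $a$ and $b$. An \emph{invariant field} is a random family indexed by the vertices whose law is invariant under all automorphisms of $\TT$. A construction is \emph{equivariant} if it commutes with these automorphisms.

\paragraph{Parameters.} The letter $C$ denotes an absolute constant, and $\Xi$ denotes a factor $e^{O(\sqrt{\log d})}$. Both may change from line to line. We fix absolute constants in this order: $L$ from Lemma~\ref{lem:well}, a small $\kappa>0$, and large integers $C_1,C_2,C_3,C_4$. The dimension $d$ is large in terms of all of them. Let $\ell$ be the least odd integer above $e^{\sqrt{\log d}}$, and set
\[
s=\tfrac43\ell^2,\qquad K=C_2\ell^2,\qquad j=\Big\lfloor\frac d{C_1K^2}\Big\rfloor,\qquad k=C_1j,\qquad \tau=\sqrt{\kappa/s},\qquad R=\frac1{2\sqrt\kappa}.
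\]
Thus $K\le\Xi$ and $j\ge d/\Xi$. In particular, $j$ exceeds any fixed power of $K$.

\begin{fact}[Group privacy \cite{DR14}]\label{fact:group}
Let $\eps\le1$, $\delta\le\eps/100$ and $g=\lfloor1/\eps\rfloor$. Suppose that distributions $P$ and $P'$ are joined by $g$ steps, each satisfying the $(\eps,\delta)$ privacy inequality. Then $P(\mathcal E)\le eP'(\mathcal E)+0.02$ for every event $\mathcal E$.
\end{fact}

We also use Chernoff bounds and the maximal form of Azuma's inequality. Omitted proofs are in the appendix.

\section{Slowly varying wells}\label{sec:wells}
\subsection{Wells from an embedding}
\begin{definition}
For $r\ge10$, a map $\Phi:\TT\to\R^N$ is \emph{$r$-faithful at $u$} if
\[
\big|\,\|\Phi(a)-\Phi(b)\|^2-|ab|/r\,\big|\le\tfrac12\qquad\text{whenever } |ua|,|ub|\le Lr .
\]
\end{definition}
In that case $\|\Phi(u)-\Phi(v)\|\le1$ for each neighbor $v$ of $u$.

\begin{lemma}[Wells]\label{lem:well}
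For a large enough absolute constant $L$, there is an equivariant construction of a \emph{well} $U_u:\R^N\to[0,10^6]$ and a \emph{flag} $\chi_u:\R^N\to[0,1]$ from $r$ and the values of $\Phi$ within distance $Lr$ of $u$. If $\Phi$ is $r$-faithful at $u$, the following hold, with $x=y-\Phi(u)$.
\begin{enumerate}
\item[(a)] $\langle\nabla U_u(y),x\rangle\ge0$ always, and $\langle\nabla U_u(y),x\rangle\ge\frac12$ if $30\le\|x\|\le1000$. Also $\nabla U_u(y)=0$ unless $1\le\|x\|\le30000$.
\item[(b)] $\chi_u(y)=1$ if $\|x\|\le31$, and $\chi_u(y)=0$ if $\|x\|\ge930$.
\item[(c)] $\|U_u\|_{C^{1,1}}+\|\chi_u\|_{C^{1,1}}\le C$. If $\Phi$ is also $r$-faithful at a neighbor $v$, then
\[
\|U_u-U_v\|_{C^{1,1}}+\|\chi_u-\chi_v\|_{C^{1,1}}\le C/r .
\]
\end{enumerate}
\end{lemma}

\subsection{Random embeddings}
A \emph{code} is the invariant field $c_u\in\{\pm R/\sqrt k\}^k$ in which each coordinate is uniform at one vertex and changes sign across each edge with probability $\kappa/j$. All these choices are independent. Note that $\|c_u\|=R$.

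\begin{lemma}\label{lem:code}
A code is $j$-faithful at a given vertex with probability at least $1-e^{-j}$. On a given edge $uv$, we have $\|c_u-c_v\|^2\le CK/j$ with probability at least $1-2^{-K}$.
\end{lemma}

Next we slow a field down. Place an invariant field on a second copy $\TT'$ of the tree, and cut every edge of $\TT'$ into $\ell$ segments. Fix an edge $uv$ of $\TT$ and an edge $e_0$ of $\TT'$. Independently of the field, let $(X_u,X_v)$ be a uniformly random directed segment of $e_0$. Extend $X$ to all of $\TT$, moving away from $uv$, by taking an independent simple random walk step on the subdivided tree across each edge of $\TT$. Let $[X_a]$ be the vertex of $\TT'$ nearest to $X_a$. It is unique because $\ell$ is odd.

\begin{lemma}\label{lem:inv}
Up to automorphisms of $\TT'$, the joint law of the field and $(X_a)_{a\in\TT}$ is invariant under the automorphisms of $\TT$.
\end{lemma}

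Many slowed codes together embed the new tree at a range of scales. Take independent codes $c^1,\dots,c^K$ on copies of $\TT'$, independent walks $X^1,\dots,X^K$ as above, and an independent code $c$ on $\TT$. Define
\begin{equation}\label{eq:joint}
\Phi(a)=\Big(\frac{c^1_{[X^1_a]}}{\sqrt K},\dots,\frac{c^K_{[X^K_a]}}{\sqrt K},\ \tau c_a\Big).
\end{equation}
Let $\Sigma$ be the set of powers of two in $[\tau/60,1]$. For $\sigma\in\Sigma$ put $r_\sigma=\sigma^2sj$, so that $r_\sigma\ge j/C$.

\begin{lemma}\label{lem:joint}
At a given vertex, with probability at least $1-e^{-j/C}$, the map $\Phi/\sigma$ is $r_\sigma$-faithful for every $\sigma\in\Sigma$.
\end{lemma}

\section{The hard losses}\label{sec:hard}
Fix $1\le\Lambda\le T$ with $\Lambda^2T\le d$. Here $T$ will bound the initial gap and $\Lambda$ will bound the steepness. Let $h\ge0$ be least with $\ell^{2h}\ge T$, so $h\le\sqrt{\log d}$. Define depths and lengths by
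\[
A_i=K^3(C_4K)^i,\qquad \lambda_i=\min\{A_i/K^3,\ T/\Lambda\},\qquad \bar\Lambda=A_h/\lambda_h .
\]
Then $\lambda_0=1$, and both $\lambda_i$ and $A_i/\lambda_i$ are nondecreasing. Moreover $A_h\le\Xi T$ and $\bar\Lambda\le\Xi\Lambda\le\Xi d^{1/3}$.

A \emph{register of level $i$} is a vector $y\in\R^k$ that is stored in the optimization variable as $\lambda_iy$. The symbol $\nabla_y$ differentiates in $y$ itself. Full gradients, Lipschitz constants and \emph{slopes} (derivatives along unit vectors) refer to the stored coordinates.

\subsection{The recursion}
For $i=0,\dots,h$ we construct an invariant field $(\Psi^i_u,c_u)$ in which $c$ is a code. The function $\Psi^i_u(w,z)$ takes a \emph{record} $z$, which is a register of level $i$. It also takes a \emph{workspace} $w$, which has $K$ registers of each level below $i$. To confine the registers we use the deterministic functions
\[
\gamma(y)=\int_0^{\|y\|}S(t-R-1)\,dt,\qquad
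\Gamma^i(w)=\sum_{i'<i}\ \sum_{y\text{ of level }i'}A_{i'+1}\gamma(y).
\]
Since $\nabla\gamma(y)$ is a nonnegative multiple of $y$ and vanishes for $\|y\|\le R+1$,
\begin{equation}\label{eq:conf}
\langle\nabla\gamma(y),y-c\rangle\ge0\qquad\text{whenever }\|c\|=R .
\end{equation}

\paragraph{Level $0$.} Put $\Psi^0_u(z)=\phi(\|z-c_u\|)$. Here $\phi$ is a fixed smooth nondecreasing function that vanishes near $0$, has derivative $1$ on $[1,2R+2]$, and is constant beyond $2R+3$.

\paragraph{From level $i$ to level $i+1$.} Take $K$ independent copies of the level-$i$ field, with codes $c^1,\dots,c^K$. Equip each with the wells and flags that Lemma~\ref{lem:well} assigns to its code, with $r=j$. Extend the functions $\Psi^i$, the wells and the flags linearly along the edges of $\TT'$.

Take walks $X^l$ and a new code $c$ as in \eqref{eq:joint}. Let $\Psi^{(l)}_u$, $U^{(l)}_u$ and $\chi^{(l)}_u$ be the three functions of copy $l$ at the point $X^l_u$. Let $U^\sigma_u$ be the well of $\Phi/\sigma$ with $r=r_\sigma$, and put
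\[
Y_u(x)=\sum_{\sigma\in\Sigma}\sigma\,U_u^\sigma(x/\sigma).
\]
The new workspace consists of the old workspace $w$ and $K$ registers $y=(y_1,\dots,y_K)$ of level $i$. Define the \emph{gates}
\[
g_l=\big(1-\chi^{(l)}_u(y_l)\big)\prod_{l'<l}\chi_u^{(l')}(y_{l'})\quad(l\le K),\qquad g_{K+1}=\prod_{l\le K}\chi_u^{(l)}(y_l).
\]
They are nonnegative and sum to $1$. Finally, set
\begin{equation}\label{eq:rec}
\Psi^{i+1}_u(w,y,z)=\sum_{l\le K}g_l\,\Psi^{(l)}_u(w,y_l)
+g_{K+1}\,A_i\,Y_u\Big(\frac y{\sqrt K},\tau z\Big)
+C_3A_i\sum_{l\le K}U^{(l)}_u(y_l).
\end{equation}
The first term works on the first unfinished record. The second writes the new record once all old records are finished. The third holds finished records in place. By Lemma~\ref{lem:inv}, the new field is invariant.

\subsection{Guarantees}
We measure functions by the norm
\[
[f]_i=\max\big\{\sup|f|/\lambda_i,\ K^{-3}\Lip(f),\ K^{-6}\Lip(\nabla f)\big\},
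\]
which is nonincreasing in $i$. Put
\[
M_i=3^iK^2\bar\Lambda,\qquad \Delta_i=\Big(\frac2\ell\Big)^i\frac K{\sqrt j}+\frac{K^3M_h}{j}.
\]

\begin{lemma}\label{lem:rec}
Fix $i\le h$ and an edge $uv$. With probability at least $1-(2K)^i2^{1-K}$, the following hold at $u$, and symmetrically at $v$.
\begin{enumerate}
\item[(i)] The code $c$ is $j$-faithful at $u$.
\item[(ii)] $0\le\Psi_u^i\le A_i$ and $\|\nabla_z\Psi^i_u\|\le A_i$. For each workspace register $y$ of level $i'$, we have $\|\nabla_y\Psi_u^i\|\le A_{i'+1}/2$.
\item[(iii)] $[\Psi^i_u]_i\le M_i$ and $[\Psi^i_u-\Psi^i_v]_i\le\Delta_i$.
\item[(iv)] If $\|z\|\le R+2$ and $\|z-c_u\|\ge1$, then for every $w$ the function $\Psi^i_u+\Gamma^i$ has slope at least $2^{-i}$ in some direction whose record component is a nonnegative multiple of $z-c_u$.
\end{enumerate}
\end{lemma}

The top level, confined and rescaled, gives the losses that we need.

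\begin{proposition}\label{prop:hard}
There are $\alpha_0\ge1/\Xi$, a linear map $z:\R^d\to\R^k$, and an invariant field $(F_u,c_u)$ in which $F_u:\R^d\to\R$ has finitely many possible values, such that each edge $uv$ is \emph{good} with probability at least $0.9$. Good means that the following hold at $u$, and symmetrically at $v$.
\begin{enumerate}
\item[(i)] The code $c$ is $j$-faithful at $u$.
\item[(ii)] $F_u$ attains its minimum, $F_u(0)-\min F_u\le T$, and $\|F_u\|_*\le\Lambda$.
\item[(iii)] $\|F_u-F_v\|_*\le1/\sqrt{dT}$.
\item[(iv)] Every $\alpha_0$-stationary point $x$ of $F_u$ has $\|x\|\le T/\Lambda$ and $\|z(x)-c_u\|<1$.
\end{enumerate}
\end{proposition}

\section{Bounding the gradient norm}\label{sec:bounds}
\subsection{Lower bound}
\begin{lemma}[No stable selection]\label{lem:tree}
It is impossible to assign a distribution $P_F$ on $\R^d$ to each function $F$ so that the following two conditions hold whenever $uv$ is good:
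\begin{enumerate}
\item[(a)] $P_{F_u}$ gives probability at least $2/3$ to the $\alpha_0$-stationary points of $F_u$;
\item[(b)] $P_{F_u}(\mathcal E)\le eP_{F_v}(\mathcal E)+0.05$ for every event $\mathcal E$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in\R^d$, consider the subforest induced by $\{a:\|z(x)-c_a\|\le2\}$. Let $\mathcal E_{uv}$ be the set of $x$ for which the edge $uv$ lies in a finite component of this forest, and at least half of that component is on the side of $v$.

For fixed $u$, the eight sets $\mathcal E_{uv}$ are disjoint, because the eight sides are disjoint and none contains $u$. Invariance therefore gives
\[
\E\,P_{F_u}(\mathcal E_{uv})\le\tfrac18,\qquad \E\,P_{F_v}(\mathcal E_{vu})\le\tfrac18 .
\]

Suppose that $uv$ is good and $x$ is $\alpha_0$-stationary for $F_u$. Then $u$ and $v$ both belong to the forest. A vertex $a$ with $|ua|=11j$ has $\|c_a-c_u\|>3$, so it does not belong. The component is thus finite, and $x\in\mathcal E_{uv}\cup\mathcal E_{vu}$. On good edges, then,
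\[
\tfrac23\le P_{F_u}(\mathcal E_{uv})+eP_{F_v}(\mathcal E_{vu})+0.05 .
\]
Taking expectations gives $0.6\le(1+e)/8+0.05<0.52$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D'$ be the largest power of two that is at most $\min\{D,d\}$. Let $T$ be the largest power of two that is at most
\[
\min\big\{(Bn\eps/\sqrt d)^{2/3},\ (dD'^2)^{1/3},\ d\big\},
\]
and let $\Lambda=\max\{1,T/D'\}$. Then $1\le\Lambda\le T$, $\Lambda^2T\le d$ and $T/\Lambda\le D$. Put
\[
\beta=\frac{\sqrt{dT}}{4n\eps}\ge\frac{\alpha^\star}C,\qquad g=\lfloor1/\eps\rfloor\ge\frac1{2\eps}.
\]
We have $\beta\Lambda\le\beta T\le B/4$. On a good edge, therefore, any dataset with risk $\beta F_u$ is a $(B,D)$-instance, and
\begin{equation}\label{eq:close}
\|\beta F_u\|_*\le\tfrac14,\qquad\|\beta F_u-\beta F_v\|_*\le\frac g{2n}.
\end{equation}
Suppose that $\calA$ returns a $\beta\alpha_0$-stationary point with probability at least $2/3$ on every $(B,D)$-instance. We construct an assignment that contradicts Lemma~\ref{lem:tree}. Only the finite set $\mathcal F$ of functions that occur on good edges matters.

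\emph{Cases (a) and (b).} Let $P_F$ be the output law on $n$ copies of $\beta F$. Divide the segment from $\beta F_u$ to $\beta F_v$ into $g$ equal steps. By \eqref{eq:close}, consecutive functions $f,f'$ satisfy $\|f-f'\|_*\le1/(2n)$.

In case (b), the datasets $(f,\dots,f)$ and $(f',\dots,f')$ are adjacent. In case (a), the dataset $(f,\dots,f,f+n(f'-f))$ is legal, differs from $(f,\dots,f)$ in one example, and has risk $f'$. In both cases Fact~\ref{fact:group} gives condition (b) of Lemma~\ref{lem:tree}.

\emph{Case (c).} List the differences $F_v-F_u$ that occur on good edges as $\psi_1,\dots,\psi_N$. Call two members of $\mathcal F$ equivalent if they differ by an integer combination of the $\psi_i$, and choose a representative of each class. For $F\in\mathcal F$ with representative $F^0$, fix $\nu(F)\in\mathbb Z^N$ such that
\[
F=F^0+\sum_i\nu_i(F)\psi_i .
\]
Let $\mathcal L$ be the lattice $\{\zeta\in\mathbb Z^N:\sum_i\zeta_i\psi_i=0\}$. Whenever $F'=F+\psi_i$ with $F,F'\in\mathcal F$, the vector $\nu(F)+e_i-\nu(F')$ lies in $\mathcal L$. There are finitely many such vectors. Draw $\zeta$ uniformly from a box in a basis of $\mathcal L$, so large that a shift by any of them changes the law of $\zeta$ by at most $0.01$ in total variation.

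For $\nu\in\mathbb Z^N$, form a dataset from:
\begin{itemize}
\item $\lceil n/2\rceil$ copies of $n\beta F^0/\lceil n/2\rceil$;
\item $g|\nu_i|$ copies of $\operatorname{sign}(\nu_i)\,n\beta\psi_i/g$, for each $i$;
\item zero functions in all remaining places.
\end{itemize}
These losses are legal by \eqref{eq:close}. For $\nu=\nu(F)+\zeta$, the risk is exactly $\beta F$. For each $d$ there are finitely many pairs $(T,\Lambda)$, so $\|\nu(F)+\zeta\|_1$ is bounded in terms of $d$. Hence there is room for all these examples, and $g$ more, once $n\eps\ge n_0(d)$.

Let $P_F$ be the output law of $\calA$ on this random dataset. Replacing $\nu$ by $\nu+e_i$ changes $g$ examples. By Fact~\ref{fact:group} and the choice of $\zeta$, on good edges
\[
P_{F_u}(\mathcal E)\le e\big(P_{F_v}(\mathcal E)+0.01\big)+0.02\le eP_{F_v}(\mathcal E)+0.05 .
\]
This again contradicts Lemma~\ref{lem:tree}. Since $\beta\alpha_0\ge\alpha^\star/\Xi$, the theorem follows.
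\end{proof}

\subsection{Upper bound}
The next statement collects known algorithms \cite{ABG+23,GLOT23,LUW24,MT07}. We include a proof only to confirm that they belong to both of our classes.

\begin{proposition}\label{prop:upper}
In the parameter range of Theorem~\ref{thm:main}, with $\delta>0$, there is a risk-based algorithm that is $(\eps,\delta)$-DP under $\ell_1$ adjacency and has the following guarantee. On every $(B,D)$-instance, it returns an $O(\alpha^\star\log(nd/\delta))$-stationary point with probability at least $2/3$.
\end{proposition}

\section{Conclusion}
For algorithms that work with the empirical risk, variance reduction and the exponential mechanism together give the optimal rate for private stationary points, up to logarithms and $d^{o(1)}$. The main remaining question is whether case (c) of Theorem~\ref{thm:main} holds at polynomial sample sizes. A better algorithm there would have to inspect individual losses, and it would have to fail privacy under $\ell_1$ adjacency. It would also be interesting to replace $e^{O(\sqrt{\log d})}$ by a polylogarithmic factor.

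\begin{thebibliography}{DMNS06}\small
\bibitem[ABG+23]{ABG+23} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023. arXiv:2206.00846.
\bibitem[AG\v S12]{AGS12} G. Arzhantseva, E. Guentner, J. \v Spakula. Coarse non-amenability and coarse embeddings. GAFA, 2012.
\bibitem[AL07]{AL07} D. Aldous, R. Lyons. Processes on unimodular random networks. Electron. J. Probab., 2007.
\bibitem[BS16]{BS16} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem[CDHS20]{CDHS20} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
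\bibitem[DR14]{DR14} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. 2014.
\bibitem[EKPS00]{EKPS00} W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. Ann. Appl. Probab., 2000.
\bibitem[GLOT23]{GLOT23} A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited: second-order stationary points and excess risks. arXiv:2302.09699.
\bibitem[HT10]{HT10} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
\bibitem[LL86]{LL86} J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.
\bibitem[LL25]{LL25} A. Lowy, D. Liu. Differentially private bilevel optimization: efficient algorithms with near-optimal rates. arXiv:2506.12994.
\bibitem[LT25]{LT25} D. Liu, K. Talwar. Adaptive batch size for privately finding second-order stationary points. arXiv:2410.07502.
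\bibitem[LUW24]{LUW24} A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately: improved rates for differentially private non-convex optimization. ICML 2024. arXiv:2402.11173.
\bibitem[MN25]{MN25} M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem[Sea16]{Sea16} A. Sealfon. Shortest paths and distances with differential privacy. PODS 2016.
\bibitem[Wil11]{Wil11} R. Willett. Property A and graphs with large girth. J. Topol. Anal., 2011.
\end{thebibliography}

\appendix
\section{Omitted Proofs of Section~\ref{sec:wells}}
\subsection{Proof of Lemma~\ref{lem:well}}\label{app:well}
\paragraph{Construction.} Let $\eta=10^{-4}$ and $L_1=L-3$. For a probability measure $\mu$ on vertices, write $m_\mu=\E_\mu\Phi$ and $\Var_\mu=\E_\mu\|\Phi-m_\mu\|^2$. Define
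\[
W_u(y)=\min_\mu\big\{\|y-m_\mu\|^2+\eta\Var_\mu\big\},
\]
where $\mu$ ranges over measures supported within distance $L_1r$ of $u$. The objective equals
\[
\|y\|^2-2\langle y,m_\mu\rangle+(1-\eta)\|m_\mu\|^2+\eta\,\E_\mu\|\Phi\|^2 .
\]
After minimizing over measures with a given mean, it is $2(1-\eta)$-strongly convex in that mean. So the optimal mean $m=m(y)$ is unique and $(1-\eta)^{-1}$-Lipschitz. Consequently $\nabla W_u=2(y-m)$ is $5$-Lipschitz.

For an optimal $\mu$ and any allowed vertex $a$, differentiating toward the point mass at $a$ gives
\begin{equation}\label{eq:opt}
2\langle y-m,\Phi(a)-m\rangle\le\eta\big(\|\Phi(a)-m\|^2-\Var_\mu\big),
\end{equation}
with equality on the support of $\mu$.

For a directed edge $e=(e^-,e^+)$, let $V_e$ be the set of vertices on the side of $e^+$. Let $\rho_e(y)$ be the distance from $y$ to
\[
\operatorname{conv}\{\Phi(b):b\notin V_e,\ |be^-|\le L_1r\}.
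\]
This function does not depend on $u$. Its square is convex and has a $2$-Lipschitz gradient.

If $e$ points away from $u$, call $|ue^+|$ its depth and give it weight
\[
\omega^u_e=2\max\big\{0,\ 1-\big||ue^+|/r-1\big|\big\}.
\]
All other edges have weight $0$. For neighbors $u,v$ we have $|\omega^u_e-\omega^v_e|\le2/r$. For $1\le t\le10^6$ put
\[
H^u_t(y)=S\Big(\frac{W_u(y)}t-1\Big)+\frac1r\sum_e\omega_e^u\,S\Big(\frac{\rho_e(y)^2}t-4\Big),
\]
and define
\[
U_u=\int_1^{10^6}S(H^u_t)\,dt,\qquad \chi_u=1-S(H^u_{961}).
\]

Translate so that $\Phi(u)=0$, and drop the index $u$ when it is clear. We have $W(y)\le\|y\|^2$. We also have $\rho_e(y)\le\|y\|$ for every edge of positive weight. Hence
\begin{equation}\label{eq:core}
\|y\|^2\le t\quad\Longrightarrow\quad H_t(y)=0 .
\end{equation}

\paragraph{Step 1: points with $H_t<1$ are near the center.} Suppose that $H_t(y)<1$. Then $W(y)<2t$, so $\|y-m\|\le\sqrt{2t}$ and $\Var_\mu\le2t/\eta$. The weights, counted once per depth, sum to at least $r$. So there is a depth $i\le2r$ at which every edge has $\rho_e(y)^2<5t$.

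Take $a$ in the support of $\mu$. Choose an edge $e$ of depth $i$, with $a\in V_e$ if $|ua|\ge i$. For $b\notin V_e$, the paths from $u$ to $a$ and to $b$ share at most $2r$ edges. By faithfulness and polarization, $\langle\Phi(a),\Phi(b)\rangle\le3$ for every $b$ in the definition of $\rho_e$. Therefore
\[
\langle\Phi(a),y\rangle\le3+\sqrt{5t}\,\|\Phi(a)\| .
\]
Averaging over $a\sim\mu$ gives
\[
\|m\|^2-\sqrt{2t}\,\|m\|\le\langle m,y\rangle\le3+\sqrt{5t}\,\big(\|m\|+\sqrt{2t/\eta}\big).
\]
Thus $\|m\|^2\le4\sqrt t\,\|m\|+320t$, and so
\begin{equation}\label{eq:near}
\|m\|\le20\sqrt t,\qquad\|y\|<30\sqrt t .
\end{equation}
Together with \eqref{eq:core}, this proves (b) and the last claim of (a).

\paragraph{Step 2: the radial derivative.} Suppose again that $H_t(y)<1$. By \eqref{eq:opt} with $a=u$, and by \eqref{eq:near},
\[
\langle\nabla W,y\rangle=2\|y-m\|^2+2\langle y-m,m\rangle\ge W-\eta\|m\|^2\ge W-t/2 .
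\]
This is at least $W/2$ wherever $S'(W/t-1)\ne0$. For edges of positive weight, convexity and $\rho_e(0)=0$ give $\langle\nabla\rho_e^2,y\rangle\ge\rho_e^2$. Comparing term by term,
\[
\langle\nabla S(H_t),y\rangle\ge-\tfrac t2\,\partial_tS(H_t)\ge0 .
\]
When $H_t(y)\ge1$ both sides vanish, so the inequality holds everywhere. Integrating over $t$ gives
\[
\langle\nabla U,y\rangle\ge\tfrac12\big(S(H_1)-S(H_{10^6})\big)\ge0 .
\]
If $30\le\|y\|\le1000$, then $H_1\ge1$ by \eqref{eq:near} and $H_{10^6}=0$ by \eqref{eq:core}. This proves (a).

\paragraph{Step 3: locality and sparsity.} Continue to assume that $H^u_t(y)<1$. Equality in \eqref{eq:opt} shows that every $a$ in the support of $\mu$ satisfies
\[
\|\Phi(a)-m\|\le2\|y-m\|/\eta+\sqrt{\Var_\mu}\le C\sqrt t .
\]
By \eqref{eq:near} we get $\|\Phi(a)\|\le C\sqrt t$, and faithfulness gives $|ua|\le Ctr$. These constants do not depend on $L$. Since $t\le10^6$, we can fix $L$ so that $|ua|\le(L_1-3)r$.

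The measure $\mu$ is therefore allowed at any neighbor $v$, so $W_v(y)\le W_u(y)<2t$. The same support bound now applies to an optimal measure for $W_v(y)$, which is thus allowed at $u$. Hence
\begin{equation}\label{eq:same}
W_u=W_v\quad\text{on the open set }\{H^u_t<1\}.
\end{equation}

Next let $e$ point away from $u$ and have depth at most $2r+1$. Move the mass that $\mu$ puts on $V_e$ to $u$. The new mean lies in the convex hull that defines $\rho_e$, so
\[
\rho_e(y)\le\sqrt{2t}+C\sqrt t\,\mu(V_e).
\]
Thus $\rho_e(y)^2\ge4t$ forces $\mu(V_e)\ge1/C$. The sets $V_e$ at one depth are disjoint. So, near $y$, only $O(r)$ edge terms of $H^u_t$ or $H^v_t$ are nonzero. This count includes $(v,u)$, the only relevant edge that points toward $u$.

\paragraph{Step 4: regularity.} The function $S(\rho_e^2/t-4)$ has $C^{1,1}$ norm at most $C$, because $\|\nabla\rho_e^2\|=2\rho_e$ is bounded on its transition zone. The same holds for $S(W/t-1)$, because $\|\nabla W\|\le2\sqrt W$.

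Consider the open set $\{H^u_t<1\}\cup\{H^v_t<1\}$. On it, Step 3 shows that $H^u_t$ and $H^v_t$ have values, gradients and almost-everywhere Hessians of size $O(1)$. By \eqref{eq:same}, their difference is locally a sum of $O(r)$ edge terms with coefficients at most $2/r^2$. The corresponding quantities for the difference are therefore $O(1/r)$. The chain rule transfers these bounds to $S(H^u_t)$ and to $S(H^u_t)-S(H^v_t)$.

Off this set both functions equal $1$, their gradients vanish, and their Hessians vanish almost everywhere. The bound on $S(H_t^u)$ alone uses only the set $\{H^u_t<1\}$. Taking $t=961$ and integrating over $t$ prove (c). \qed

\subsection{Proof of Lemma~\ref{lem:code}}
If $|ab|=t$, then $\kappa k\|c_a-c_b\|^2$ counts the coordinates in which $c_a$ and $c_b$ differ. This count is binomial with parameters $k$ and $(1-(1-2\kappa/j)^t)/2$. Hence
\begin{equation}\label{eq:mean}
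t/j-\kappa(t/j)^2\le\E\|c_a-c_b\|^2\le t/j .
\end{equation}
For $t\le2Lj$ and small $\kappa$, the bias is at most $1/4$. By a Chernoff bound, a deviation of $1/4$ from the mean has probability at most $2e^{-\Omega(\kappa k/L)}$. There are at most $e^{5Lj}$ pairs $a,b$ to consider, so the first claim follows for large $C_1$.

On one edge the count has constant mean $\kappa C_1$. It therefore exceeds $K$ with probability at most $2^{-K}$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}
The definition of $X$ is symmetric in $u$ and $v$. It remains to check invariance under the stabilizer of $u$, since this stabilizer and a flip of $uv$ generate all automorphisms. For that it suffices to show that, up to automorphisms of $\TT'$, the point $X_v$ is a uniform neighbor of $X_u$ given $X_u$ and the field.

If $X_u$ is interior to $e_0$, the two directions are equally likely. If $X_u$ is a vertex of $\TT'$, apply to both the field and $X$ an independent Haar-random automorphism fixing $X_u$. The field keeps its law and is independent of this automorphism, while $X_v$ becomes uniform. \qed

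\subsection{Proof of Lemma~\ref{lem:joint}}
Fix $\sigma\in\Sigma$ and vertices $a,b$ with $t=|ab|\le2Lr_\sigma$. We show that
\begin{equation}\label{eq:goal}
\big|\,\|\Phi(a)-\Phi(b)\|^2-t/(sj)\,\big|\le\sigma^2/2
\end{equation}
fails with probability at most $e^{-6Lr_\sigma}$. A union bound over at most $e^{5Lr_\sigma}$ pairs, and then over $\sigma$, proves the lemma. Implicit constants below depend only on $L$ and $\kappa$.

\paragraph{The speed of a walk.} By Lemma~\ref{lem:inv}, we may assume that the path from $a$ to $b$ begins with the starting edge. After its first step, each walk along this path is a simple random walk on the subdivided tree.

Fix a height function $H$ on $\TT'$ that is linear on edges and, at each vertex, rises by $1$ along seven edges and falls by $1$ along the eighth. With $\{H\}$ denoting its fractional part, consider
\[
H-\tfrac34\{H\}(1-\{H\}).
\]
Its expected increment is $3/(4\ell^2)=1/s$, both at interior points and at vertices. Subtracting this drift gives a martingale, started at $0$, with increments at most $3/\ell$. Let $Z$ be its largest absolute value during the walk.

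The distance between the endpoints of a walk is at least their height difference. It is at most the sum of their heights minus twice the lowest height visited. So the distance $d_l$ between $[X^l_a]$ and $[X^l_b]$ satisfies
\[
\xi_l:=|d_l-t/s|\le3Z+O(1).
\]
We have $t/\ell^2\le3L\sigma^2j$ and $\sigma^2j\ge1$. Azuma's inequality then gives $\E\exp(\theta\xi_l^2/(\sigma^2j))\le2$ for a constant $\theta>0$. By independence,
\[
\Pr\Big[\frac1K\sum_l\xi_l^2>(\kappa\sigma^2j)^2\Big]\le2^Ke^{-\theta\kappa^2K\sigma^2j}\le e^{-\Omega(C_2r_\sigma)} .
\]

\paragraph{The codes.} Condition on walks outside this event. By \eqref{eq:mean}, the first $K$ blocks contribute to $\|\Phi(a)-\Phi(b)\|^2$ a quantity whose mean differs from $t/(sj)$ by at most
\[
\kappa\sigma^2+\kappa(2L+1)^2\sigma^4\le\sigma^2/8 .
\]
This quantity is a sum of independent Bernoulli variables divided by $\kappa kK$, and its mean is at most $3L\sigma^2$. It deviates from its mean by more than $\sigma^2/8$ with probability $e^{-\Omega(kK\sigma^2)}\le e^{-\Omega(C_1r_\sigma)}$.

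The last block contributes a binomial variable divided by $sk$, and this contribution has mean at most $2\kappa L\sigma^2$. It exceeds $\sigma^2/4$ with probability at most $2^{-\sigma^2sk/4}=2^{-C_1r_\sigma/4}$.

The three errors add to $\sigma^2/2$. For large $C_1$ and $C_2$, this proves \eqref{eq:goal} with the required probability. \qed

\section{Omitted Proofs of Section~\ref{sec:hard}}
\subsection{Proof of Lemma~\ref{lem:rec}}
At level $0$, part (i) is Lemma~\ref{lem:code}, and (ii) and (iv) follow from the choice of $\phi$. For (iii), the first three derivatives of $\Psi^0_u$ are bounded, so
\[
[\Psi^0_u-\Psi^0_v]_0\le C\|c_u-c_v\|\le K/\sqrt j .
\]
The failure probability is at most $2^{-K}+2e^{-j}\le2^{1-K}$.

For the step from $i$ to $i+1$, start all walks at the given edge $uv$. Assume that the lemma's conclusions hold for each of the $K$ copies at its edge $e_0$. Assume also that the new code and the maps $\Phi/\sigma$ are faithful at $u$ and $v$. These new conditions fail with probability at most $2^{-K}$, which gives the claimed probability and part (i).

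At any point only $O(1)$ terms of $Y_u$ have nonzero gradient, by Lemma~\ref{lem:well}(a). With Lemma~\ref{lem:well}(c), this yields
\begin{equation}\label{eq:Y}
0\le Y_u\le C,\qquad\Lip(Y_u)\le C,\qquad\Lip(\nabla Y_u)\le C\sqrt K .
\end{equation}
Likewise $\sup|Y_u-Y_v|\le C/j$ and $\|Y_u-Y_v\|_*\le C\sqrt K/j$.

\paragraph{Part (ii).} Call the first two terms of \eqref{eq:rec} the \emph{gated part}. It is affine in each flag and lies in $[0,CA_i]$ for all values of the flags in $[0,1]$. So its derivative in each flag is at most $CA_i$ in absolute value. By \eqref{eq:Y} and the inductive bound on record gradients,
\begin{equation}\label{eq:gated}
\|\nabla_{y_l}(\text{gated part})\|\le CA_i,
\end{equation}
with $C$ independent of $C_3$. Adding the wells gives $\|\nabla_{y_l}\Psi_u^{i+1}\|\le CC_3A_i\le A_{i+1}/2$.

Next, $0\le\Psi^{i+1}_u\le CC_3KA_i\le A_{i+1}$ for large $C_4$. The new record has gradient at most $C\tau A_i$. The gradient in $w$ is a weighted sum of old gradients, with nonnegative weights of total at most $1$, so the old bounds persist.

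\paragraph{Part (iii).} In stored coordinates, Lemma~\ref{lem:well}(c) gives
\[
\sum_l\Lip(g_l)\le CK^2/\lambda_i,\qquad\sum_l\Lip(\nabla g_l)\le CK^3/\lambda_i^2 .
\]
Since the gates sum to $1$, the product rule shows that for any functions $f_l$,
\begin{equation}\label{eq:prod}
\Big[\sum_lg_lf_l\Big]_i\le2\max_l[f_l]_i .
\end{equation}
Viewed as a function of the registers, $A_iY_u$ has norm at most $C\bar\Lambda$. The last term of \eqref{eq:rec} has norm at most $CK\bar\Lambda$. Hence
\[
[\Psi^{i+1}_u]_{i+1}\le2M_i+CK\bar\Lambda\le M_{i+1}.
\]

Now replace $u$ by $v$. Each walk moves along a $1/\ell$ fraction of $e_0$, so linear interpolation gives
\[
[\Psi^{(l)}_u-\Psi^{(l)}_v]_i\le\Delta_i/\ell .
\]
The function $A_iY_u$ and the last term of \eqref{eq:rec} change by at most $CK\bar\Lambda/j$.

To bound the change of a gate, replace its flags one at a time. Its value changes by at most $CK/j$, its gradient by $CK^2/(j\lambda_i)$, and its Hessian by $CK^3/(j\lambda_i^2)$. The changes of all the gates thus contribute at most $CK^2M_i/j$. By \eqref{eq:prod},
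\[
[\Psi_u^{i+1}-\Psi_v^{i+1}]_{i+1}\le\frac{2\Delta_i}\ell+\frac{CK^2M_h}j\le\Delta_{i+1}.
\]

\paragraph{Part (iv).} Let $x_l=y_l-c^l_{[X_u^l]}$. The interpolated well $U_u^{(l)}$ is within $C/j$, in $C^{1,1}$ norm, of the well at $[X^l_u]$. Hence
\begin{equation}\label{eq:mono}
\langle\nabla_{y_l}U_u^{(l)},x_l\rangle\ge\tfrac12\,\mathbf 1\{30\le\|x_l\|\le1000\}-C\|x_l\|/j .
\end{equation}
We use the first of the following four cases that applies. In the first three, the direction does not move the record $z$.

\emph{Case 1: some $\|y_l\|>R+2$.} Move $y_l$ away from the origin. The confining term has derivative $A_{i+1}$. By (ii), the slope is at least $A_{i+1}/(2\lambda_i)\ge1$.

\emph{Case 2: some $30\le\|x_l\|\le1000$.} Move $y_l$ along $x_l$. By \eqref{eq:conf}, \eqref{eq:gated} and \eqref{eq:mono}, the slope is at least $(C_3/4000-C)A_i/\lambda_i$. This is at least $1$ for large $C_3$.

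In the remaining cases each $\|x_l\|$ is below $30$ or above $1000$. The code values at the two ends of $e_0$ are within distance $1$ of each other. So, by Lemma~\ref{lem:well}(b), each interpolated flag is locally constant. It equals $1$ if $\|x_l\|<30$ and $0$ if $\|x_l\|>1000$.

\emph{Case 3: some $\|x_l\|>1000$.} Take the first such $l$. Locally the gated part equals $\Psi_u^{(l)}(w,y_l)$. Use the direction in $(w,y_l)$ that the induction hypothesis provides at the vertex $[X^l_u]$. Its $y_l$ component is a nonnegative multiple of $x_l$.

Interpolation lowers the slope by at most $K^3\Delta_i$. The well lowers it by at most $C\bar\Lambda/j$, by \eqref{eq:mono}. The new confining term does not lower it, by \eqref{eq:conf}. Both losses are at most $\Xi/\sqrt d$, while $2^{-i}\ge1/\Xi$. So the slope is at least $2^{-i-1}$.

\emph{Case 4: all $\|x_l\|<30$.} Locally the gated part equals $A_iY_u(y/\sqrt K,\tau z)$. Since $1\le\|z-c_u\|\le2R+2$, the distance from $(y/\sqrt K,\tau z)$ to $\Phi(u)$ lies in $[\tau,31]$. It therefore lies in $[30\sigma,60\sigma)$ for some $\sigma\in\Sigma$.

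Differentiate along $(x_1,\dots,x_K,z-c_u)$. By Lemma~\ref{lem:well}(a), this scale contributes at least $A_i\sigma/2\ge A_i\tau/120$. The other scales and the confining terms contribute nonnegative amounts. By \eqref{eq:mono}, the last term of \eqref{eq:rec} contributes at least $-CA_iK/j$. The derivative is thus at least $A_i/(C\sqrt K)$.

In stored coordinates the direction has length at most $C\sqrt K\lambda_{i+1}$, and $\lambda_{i+1}\le C_4A_i/K^2$. So the slope is at least $K/C\ge1$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}
The registers of $\Psi^h$ use $(hK+1)k\le d$ coordinates. Let $x'$ be the remaining coordinates, and put
\[
\widetilde F_u=\Psi^h_u(w,z)+\Gamma^h(w)+A_{h+1}\gamma(z)+\sqrt{1+\|x'\|^2}-1 .
\]
This function depends on a bounded part of the random construction, which has finitely many configurations. By Lemma~\ref{lem:rec}, the conclusions of that lemma hold at level $h$ with probability at least $1-\Xi d\,2^{-K}\ge0.9$. Assume that they do.

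Then $\widetilde F_u$ is nonnegative and coercive. It satisfies $\widetilde F_u(0)\le A_h\le\Xi T$ and $\|\widetilde F_u\|_*\le\Xi\Lambda$. Since $\ell^{2h}\ge T$ and $\Lambda^2T\le d$,
\[
\|\widetilde F_u-\widetilde F_v\|_*\le K^6\Delta_h\le\Xi\Big(\frac1{\sqrt{dT}}+\frac\Lambda d\Big)\le\frac{2\Xi}{\sqrt{dT}} .
\]

Consider a $2^{-h-1}$-stationary point. By part (ii) of Lemma~\ref{lem:rec}, every register has norm at most $R+2$, since otherwise its confining term would give slope at least $1$. Also $\|x'\|\le1$. So the point has norm at most $\Xi T/\Lambda$. By part (iv) of that lemma and \eqref{eq:conf}, its record satisfies $\|z-c_u\|<1$.

Let $\Xi_0=e^{O(\sqrt{\log d})}$ be a common bound on all these factors. Set $F_u(x)=\Xi_0^{-3}\widetilde F_u(\Xi_0x)$ and $\alpha_0=2^{-h-1}\Xi_0^{-2}$, and let $z(x)$ be the record of $\Xi_0x$. All four claims follow. \qed

\section{Omitted Proof of Section~\ref{sec:bounds}}
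\subsection{Proof of Proposition~\ref{prop:upper}}
Each algorithm below reads only $F=\FD$. Under $\ell_1$ adjacency, $F$ changes by at most $2/n$ in $\|\cdot\|_*$. We run the algorithm that corresponds to the smallest term of $\alpha^\star$.

\paragraph{Variance reduction.} For $\alpha\le1$, take $N=\lceil B/\alpha^2\rceil$ steps $x_{t+1}=x_t-\alpha g_t/\|g_t\|$, and return a uniformly random one of $x_0,\dots,x_{N-1}$. Let $q=\lceil1/\alpha\rceil$, and use the estimates
\[
g_t=\begin{cases}\nabla F(x_t)+\mathcal N(0,\alpha^2I/d)&\text{if }q\text{ divides }t,\\
g_{t-1}+\nabla F(x_t)-\nabla F(x_{t-1})+\mathcal N(0,\alpha^2I/(qd))&\text{otherwise.}\end{cases}
\]
Then $\E\|g_t-\nabla F(x_t)\|^2\le2\alpha^2$. Smoothness gives
\[
F(x_{t+1})\le F(x_t)-\alpha\|\nabla F(x_t)\|+2\alpha\|g_t-\nabla F(x_t)\|+\alpha^2/2 .
\]
Summing over $t$ shows that the output has expected gradient norm at most $5\alpha$.

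The two kinds of queries have sensitivities $2/n$ and $2\alpha/n$. By Gaussian composition \cite{BS16}, the algorithm satisfies zero-concentrated DP with parameter $O(dn^{-2}(\alpha^{-2}+B\alpha^{-3}))$. It is therefore $(\eps,\delta)$-DP for
\[
\alpha=O(B^{1/3}p^{2/3}+p),\qquad p=\frac{\sqrt{d\log(1/\delta)}}{n\eps}.
\]
If this exceeds $1$, any fixed output suffices. Since $B\ge\sqrt d/(n\eps)$, Markov's inequality gives the first term of $\alpha^\star$.

\paragraph{Warm start.} This term matters only when $D\le d$. Run the exponential mechanism \cite{MT07} with half the privacy budget on a $(1/n)$-net of the ball of radius $D$. Use the cost $F(x)-F(0)$, which has sensitivity $2D/n$. With probability $0.9$, the resulting point has gap $O(Dd\log(nd)/(n\eps))$. Starting the previous algorithm there gives the second term.

\paragraph{Selection by gradient norm.} The gap is at most $1$, so gradient flow from the origin reaches a $(1/n)$-stationary point within distance $n$. Run the exponential mechanism on a $(1/n)$-net of the ball of radius $n$. Use the cost $\|\nabla F(x)\|$, which has sensitivity $2/n$. With probability $0.9$, the output has gradient norm $O(d\log n/(n\eps))$. \qed

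\end{document}
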